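\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{On the Liu--Erkip Sum Rate Theorem:\\ A Counterexample and a Short Proof\\ of a Corrected Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Erkip stated a recursive formula for the largest sum rate of simple Han-Kobayashi schemes (Gaussian inputs, no time sharing) on the $K$-user cascade Gaussian Z-interference channel. The statement is false for every $K\geq 3$, and the error can be arbitrarily large. A short elementary induction shows that the formula is the maximum over all such schemes in which certain explicitly identified users, called critical, do not split their power. The original statement holds for a channel and all of its initial segments if and only if no user is critical. For $K=3$, the unrestricted maximum over simple Han-Kobayashi schemes is found in closed form.
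\end{abstract}

\section{Introduction}
In the Han-Kobayashi (HK) scheme \cite{HK} for the interference channel, each transmitter superimposes a common layer, which unintended receivers decode, and a private layer, which they treat as noise. Its simple version, with Gaussian inputs and no time sharing, comes within one bit of the capacity region of the 2-user Gaussian channel \cite{Etkin} and attains the sum capacity when the interference is one-sided \cite{Sason}. With more users, even the choice of the best power splitting is a nonconvex problem.

Liu and Erkip \cite{LE} studied this problem for the cascade Gaussian Z-interference channel (CGZIC), in which $K$ users form a chain and each disturbs only the next. Their main theorem \cite[Theorem 1]{LE} asserts that a recursive formula gives the maximum sum rate of simple HK schemes on every such channel, and that no user needs both layers. Their argument exchanges one splitting parameter at a time, invokes the 2-user sum capacity \cite{Sason}, and passes to a shorter chain with a modified direct gain.

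That theorem cannot be proved at its stated strength, because it is false. For three users of power $3$ and squared cross gains $2$ and $\frac12$, the formula gives $\frac12\log 22$, whereas a simple HK scheme achieves $\frac12\log\frac{88}{3}$. We therefore prove a corrected statement (Theorem \ref{main}): the formula is the maximum provided that certain \emph{critical} users send only one layer. This gives the original conclusion in full on every channel without critical users. On every channel, it gives the maximum over schemes without splitting. The proof adds two decoding constraints per user and bounds a monotone function by its endpoint values. It needs no exchange argument, no modified channel and no capacity theorem for interference channels. The condition is sharp in the following sense: whenever user $k$ is critical, the first $k+1$ users can beat the formula.

The closest earlier work is \cite{LE}, from which we take the formula, the scheme that attains it and the idea of proceeding along the chain. We know of no other proof or correction of its theorem. Summing decoding constraints is the usual mechanism of Fourier-Motzkin elimination for HK regions, as in \cite{CMG} and, for the cyclic channel, \cite{Zhou}. Chaluvadi, Madhuri and Bhashyam \cite{CMB} give sufficient conditions for schemes without splitting to achieve sum capacity, including on the cascade channel. They reserve the name ``simple HK'' for such schemes. We keep the definition of \cite{LE}, which allows any splitting.

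Section II fixes the model. Section III proves the corrected theorem. Section IV contains the counterexample, the sharpness result and the solution for three users. Section V locates the error in the original argument and discusses its consequences.

\emph{Notation}: $\C(x)=\frac12\log(1+x)$, with binary logarithms. Gains, powers and rates with index $0$ are zero.

\section{Channel Model}
The $K$-user CGZIC has outputs
\begin{equation*}
Y_i=X_i+a_{i-1}X_{i-1}+Z_i,\qquad i=1,\dots,K,
\end{equation*}
where the noise $Z_i\sim\mathcal{N}(0,1)$ is memoryless and $X_i$ has power constraint $P_i>0$. The signs of the gains are immaterial, so we take $a_i\geq 0$. The interference power at receiver $i$ is $I_i=a_{i-1}^2P_{i-1}$. An \emph{initial segment} is the CGZIC formed by users $1,\dots,m$ for some $m\leq K$.

The effective gains $h_i\in(0,1]$ of \cite{LE} are defined by $h_1=1$ and
\begin{equation*}
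h_{i+1}^2=\begin{cases}
\frac{1}{1+a_i^2P_i}, & a_i\leq h_i,\\[3pt]
\min\left\{\frac{(a_i^2-h_i^2)P_i+P_{i+1}}{P_{i+1}(1+h_i^2P_i)},\,1\right\}, & a_i>h_i.
\end{cases}
\end{equation*}
Put $r_i=\C(h_i^2P_i)$ and $d_i=\min\{r_{i-1},\C(I_i)\}$. Since $a_i\leq h_i$ is equivalent to $\C(I_{i+1})\leq r_i$, the two cases combine into
\begin{equation}
\label{rec}
r_i=\min\{\C(P_i),\ \C(I_i+P_i)-d_i\}.
\end{equation}

\section{Sum Rate of Simple HK Schemes}
\begin{definition}
In a \emph{simple HK scheme} \cite{LE}, user $i$ chooses $\gamma_i\in[0,1]$ and sends the sum of two independent Gaussian codewords: a common one of power $\gamma_iP_i$ and rate $c_i\geq0$, and a private one of power $Q_i=(1-\gamma_i)P_i$ and rate $p_i\geq0$. Its rate is $R_i=c_i+p_i$. Receiver $i$ jointly decodes these two codewords and the common codeword of user $i-1$, whose private codeword counts as noise.
\end{definition}

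Each receiver thus faces a Gaussian multiple access channel. Its region requires the total rate of each set of codewords to be at most $\C(S/N)$, where $S$ is their total received power and $N$ is the noise power \cite{CT}. Hence the constraints at receiver $i$ are
\begin{align}
\rho&\leq \C\Big(\frac{x}{1+a_{i-1}^2Q_{i-1}}\Big),\label{A}\\
c_{i-1}+\rho&\leq \C(I_i+x)-\C(a_{i-1}^2Q_{i-1}),\label{B}
\end{align}
where $(\rho,x)$ runs over the four rate-power pairs
\begin{equation}
\label{pairs}
(p_i,Q_i),\quad (R_i,P_i),\quad (c_i,P_i-Q_i),\quad (0,0).
\end{equation}
Our upper bounds use only the first two pairs, and our schemes satisfy the constraints for all four. The results are therefore the same if the last two pairs are omitted, as in \cite{CMG}.

Theorem 1 of \cite{LE} asserts that the maximum of $\sum_iR_i$ over all simple HK schemes is $\sum_ir_i$. The following users are the obstruction.

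\begin{definition}
User $i$, $1<i<K$, is \emph{critical} if
\begin{equation*}
a_{i-1}>h_{i-1},\quad h_i<1,\quad h_{i+1}<1,\quad \tfrac{1}{1+I_i}<a_i^2<1.
\end{equation*}
\end{definition}

\begin{theorem}
\label{main}
On any $K$-user CGZIC, consider the simple HK schemes with $\gamma_i\in\{0,1\}$ for every critical user $i$. Their maximum sum rate is
\begin{equation}
\label{formula}
\sum_{i=1}^K r_i=\sum_{i=1}^K\C(h_i^2P_i).
\end{equation}
It is attained with any $\gamma_K\in[0,1]$ and, for $i<K$,
\begin{equation}
\label{split}
\gamma_i=\begin{cases}0,& a_i\leq h_i,\\ 1,& a_i>h_i.\end{cases}
\end{equation}
In particular, if no user is critical, (\ref{formula}) is the maximum over all simple HK schemes.
\end{theorem}

The idea is to let the power in (\ref{rec}) vary, so that one function controls both the private rate and the total rate. For $0\leq x\leq P_i$ define
\begin{align}
f_i(x)&=\min\{\C(x),\ \C(I_i+x)-d_i\},\label{f}\\
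g_i(x)&=f_i(x)-\C(a_i^2x)\qquad(i<K).\notag
\end{align}
The function $f_i$ is increasing and concave, with $f_i(0)=0$ and $f_i(P_i)=r_i$. Thus $g_i(0)=0$ and $g_i(P_i)=r_i-\C(I_{i+1})$, so
\begin{equation}
\label{ends}
\max\{g_i(0),g_i(P_i)\}=r_i-d_{i+1}.
\end{equation}

\begin{lemma}
\label{shape}
(a) If $h_i=1$, then $f_i=\C$ on $[0,P_i]$.

(b) Let $i<K$ and $h_{i+1}<1$. If user $i$ is not critical, $g_i$ is monotone. If user $i$ is critical, $g_i$ strictly increases up to a point of $(0,P_i)$ and then strictly decreases.
\end{lemma}
\begin{IEEEproof}
The second branch of (\ref{f}) minus the first is nonincreasing in $x$. By its signs at $P_i$ and at $0$, $f_i$ is the first branch throughout if $h_i=1$, and the second throughout if $a_{i-1}\leq h_{i-1}$. Otherwise it passes from the first to the second at an interior point. After $\C(a_i^2x)$ is subtracted, the derivatives of the two branches have the constant signs of $1-a_i^2$ and $1-a_i^2(1+I_i)$, respectively. So $g_i$ is monotone unless both branches occur and $\frac{1}{1+I_i}<a_i^2<1$, in which case it rises and then falls.
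\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
\emph{Achievability.} Use the splitting (\ref{split}) and the rates
\begin{equation}
\label{rates}
p_i=f_i(Q_i),\qquad c_i=r_i-f_i(Q_i).
\end{equation}
Then $R_i=r_i$, and all four pairs (\ref{pairs}) satisfy $\rho\leq f_i(x)$, whatever the value of $Q_i$. For the third pair this holds because a concave function vanishing at $0$ is subadditive. If $i=1$ or $\gamma_{i-1}=0$, then $c_{i-1}=0$ and $d_i=\C(I_i)$, and (\ref{A}) and (\ref{B}) both read $\rho\leq\C(I_i+x)-d_i$. If $\gamma_{i-1}=1$, then $c_{i-1}=r_{i-1}=d_i$, and they read $\rho\leq\C(x)$ and $\rho\leq\C(I_i+x)-d_i$. All of these follow from $\rho\leq f_i(x)$.

\emph{Converse.} Take any scheme allowed in the theorem, and let $E_i=\sum_{j\leq i}(R_j-r_j)$, with $E_0=0$. We show by induction that
\begin{equation}
\label{inv}
E_{i-1}+\rho\leq f_i(x)\ \text{ for }(\rho,x)\in\{(p_i,Q_i),(R_i,P_i)\}.
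\end{equation}
For the second pair this says $E_i\leq0$, so the case $i=K$ is the desired bound.

For $i=1$, (\ref{inv}) is (\ref{A}). Assume it for some $i<K$, and let $(\rho,x)$ be either pair of user $i+1$. From $E_i\leq0$ and (\ref{A}) we get
\begin{equation}
\label{first}
E_i+\rho\leq\C(x).
\end{equation}
If $h_{i+1}=1$, this suffices by Lemma \ref{shape}(a). Otherwise, add $E_{i-1}+p_i\leq f_i(Q_i)$ to (\ref{B}) at receiver $i+1$ to obtain
\begin{equation}
\label{second}
E_i+\rho\leq\C(I_{i+1}+x)+g_i(Q_i)-r_i.
\end{equation}
Either user $i$ is critical and $Q_i$ is an endpoint of $[0,P_i]$, or $g_i$ is monotone. In both cases (\ref{ends}) gives $g_i(Q_i)-r_i\leq-d_{i+1}$. Together, (\ref{first}) and (\ref{second}) now yield $E_i+\rho\leq f_{i+1}(x)$.
\end{IEEEproof}

\section{Results for Channels with Critical Users}
This section shows that the restriction in Theorem \ref{main} cannot be dropped. The first result can be checked independently of the proof above.

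\subsection{A Counterexample with Unbounded Gap}
\begin{theorem}
\label{counter}
Let $t>1$, $K=3$, $P_1=P_2=P_3=t^2-1$, $a_1^2=t$ and $a_2^2=1/t$. Some simple HK scheme has a sum rate that exceeds (\ref{formula}) by $\frac12\log\frac{t^2}{2t-1}>0$.
\end{theorem}
\begin{IEEEproof}
Write $P=t^2-1$ and $q=t-1$. Here $h_2^2=t/(1+P)=a_2^2$, so (\ref{formula}) equals
\begin{equation*}
\C(P)+\C(\tfrac Pt)+\C\big(\tfrac{P}{1+P/t}\big)=\C(P)+\C(P+\tfrac Pt).
\end{equation*}
Take $(Q_1,Q_2,Q_3)=(0,q,P)$ and
\begin{align*}
R_1&=\C(P), & c_2&=\C\big(\tfrac{P-q}{t+q+tP}\big),\\
p_2&=\C(q), & R_3&=\C\big(\tfrac{P}{1+q/t}\big).
\end{align*}
Successive decoding supports these rates, so they lie in each multiple access region. Receiver 1 has signal-to-noise ratio $P$. Receiver 2 decodes its own common layer, then $X_1$, then its private layer, at the signal-to-interference-plus-noise ratios
\begin{equation*}
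\tfrac{P-q}{1+q+tP}\geq\tfrac{P-q}{t+q+tP},\qquad \tfrac{tP}{1+q}=P,\qquad q.
\end{equation*}
Receiver 3 decodes the common layer of user 2 and then $X_3$, at the ratios
\begin{equation*}
\tfrac{(P-q)/t}{1+q/t+P}=\tfrac{P-q}{t+q+tP},\qquad \tfrac{P}{1+q/t}.
\end{equation*}
Since $c_2+R_3=\C(P+P/t)-\C(q/t)$, the sum rate exceeds (\ref{formula}) by $\C(q)-\C(q/t)=\frac12\log\frac{t^2}{2t-1}$.
\end{IEEEproof}

The example in the introduction is $t=2$, and the gap tends to infinity with $t$. Appending users with zero cross gains gives the same gap for every $K>3$. Both ingredients of the scheme are classical. Decoding one user between two layers of another is the rate splitting of Rimoldi and Urbanke \cite{RU}, and $a_1^2=1+q$ is Carleial's very strong interference threshold \cite{Carleial} applied to the private layer.

\subsection{Sharpness of the Condition}
\begin{theorem}
\label{sharp}
If user $k$ is critical, some simple HK scheme for users $1,\dots,k+1$ has sum rate greater than $\sum_{i\leq k+1}r_i$.
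\end{theorem}
\begin{IEEEproof}
Use (\ref{split}) for $i<k$, set $Q_k=q$, and use the rates (\ref{rates}) for $i\leq k$. The achievability proof of Theorem \ref{main} verifies the constraints at receivers $1,\dots,k$. Let user $k+1$ send only a private layer, and put
\begin{align*}
u(q)&=\C\big(\tfrac{P_{k+1}}{1+a_k^2q}\big),\\
v(q)&=\C(I_{k+1}+P_{k+1})+g_k(q)-r_k.
\end{align*}
The constraints at receiver $k+1$ are $R_{k+1}\leq\min\{u(q),v(q)\}$ and, from the pair $(0,0)$, $v(q)\geq v(P_k)$. By (\ref{rec}) we have $u(P_k)=v(P_k)\leq r_{k+1}$. It therefore suffices to find $q$ with $\min\{u(q),v(q)\}>r_{k+1}$.

By Lemma \ref{shape}(b), $v$ strictly increases near $0$ and strictly decreases near $P_k$. The function $u$ is strictly decreasing. If $a_k\leq h_k$, then $u(P_k)=v(P_k)=r_{k+1}$, and any $q$ slightly below $P_k$ works. If $a_k>h_k$, then $h_{k+1}<1$ gives $v(0)=r_{k+1}<u(0)$, and any small $q>0$ works.
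\end{IEEEproof}

Whether user $k$ is critical depends only on users $1,\dots,k+1$. Theorems \ref{main} and \ref{sharp} thus give a characterization.

\begin{corollary}
\label{iff}
The Liu--Erkip formula is the maximum simple HK sum rate on every initial segment of a CGZIC if and only if that CGZIC has no critical user.
\end{corollary}

\subsection{Maximum Sum Rate for Three Users}
For $a_i>0$, the recursion shows that $h_{i+1}<1$ exactly when $a_i^2<h_i^2(1+P_{i+1})$. Hence user 2 is critical exactly when
\begin{equation}
\label{three}
\begin{gathered}
1<a_1^2<1+P_2,\\
\tfrac{1}{1+a_1^2P_1}<a_2^2<\min\{1,\ h_2^2(1+P_3)\}.
\end{gathered}
\end{equation}

\begin{theorem}
\label{exact}
For $K=3$, the maximum sum rate over all simple HK schemes is (\ref{formula}) if (\ref{three}) fails. If (\ref{three}) holds, it is the strictly larger value
\begin{equation*}
\C(P_1)+\C(a_2^2P_2+P_3)+\C(q^*)-\C(a_2^2q^*),
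\end{equation*}
where
\begin{equation*}
q^*=\min\Big\{a_1^2-1,\ \tfrac{1+P_3-\lambda}{\lambda-a_2^2}\Big\},\quad
\lambda=\tfrac{1+a_2^2P_2+P_3}{1+h_2^2P_2}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The first claim follows from Theorem \ref{main}. Assume (\ref{three}), and take $u,v$ as above with $k=2$. User 1 is never critical, so (\ref{inv}) holds at $i=2$ for every scheme. Then $E_2\leq 0$, and (\ref{A}) and (\ref{second}) give $E_2+R_3\leq\min\{u(Q_2),v(Q_2)\}$. The sum rate is therefore at most
\begin{equation*}
r_1+r_2+\max_{0\leq q\leq P_2}\min\{u(q),v(q)\}.
\end{equation*}
By the proof of Theorem \ref{sharp}, this value exceeds (\ref{formula}) and is achieved.

The branches of $f_2$ meet at $q=a_1^2-1$, beyond which both $u$ and $v$ decrease. On $[0,a_1^2-1]$, $u$ decreases, $v(q)=\frac12\log\frac{\lambda(1+q)}{1+a_2^2q}$ increases, and $v(q)\leq u(q)$ is equivalent to $(\lambda-a_2^2)q\leq1+P_3-\lambda$. Condition (\ref{three}) implies $a_2^2<\lambda<1+P_3$. So the maximum of $\min\{u,v\}$ is $v(q^*)$, and $r_1+r_2+v(q^*)$ is the stated value.
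\end{IEEEproof}

\section{Illustration and Discussion}
Theorem \ref{counter} shows where the argument of \cite{LE} fails. After removing user 1, that argument replaces the constraint $R_2\leq r_2$ by a reduced direct gain $h_2$. The replacement reproduces the bound on $R_2$, but it also imposes $p_2\leq\C(h_2^2Q_2)$, whereas the actual channel permits $p_2=f_2(Q_2)$. For $t=2$ and $Q_2=1$ these two values are $\C(\frac12)$ and $\C(1)$. The induction (\ref{inv}) avoids the problem by retaining the function $f_i$ and not only its value at $P_i$.

The four 3-user regimes of \cite[Section IV]{LE} (noisy, strong, mixed I and mixed II) each satisfy $a_1\leq1$, $a_2\geq1$ or $a_2^2\leq1/(1+a_1^2P_1)$. None meets (\ref{three}), so the uses of the sum rate formula in those regimes remain valid.

For $K\geq4$ with a critical user, we have not determined the maximum over all simple HK schemes. Theorem \ref{sharp} gives a strict gain on an initial segment, but does not say whether a gain survives on the whole chain.

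\end{document}
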